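# Certified Spectral Clustering of Arbitrary Quantum States with Reusable Collective Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering of $n$ quantum states requires their degree-normalized fidelity kernel to be accurate in operator norm. We determine how many copies of the states this takes, at fixed accuracy and up to logarithmic factors. Let $\lambda\ge1$ be the degree regularizer and let $T$ be the sum of the input density matrices. We give a polynomial-time algorithm that uses collective measurements and, for arbitrary inputs in any dimension, reaches error $\varepsilon$ with
$$\widetilde O\Big(\varepsilon^{-4}\Big(n+\frac{n^{3/2}+n\|T\|}{\lambda}\Big)\Big)$$
copies. For pure states, fixed accuracy and $\lambda$ equal to the average degree, this is $\widetilde O(n^{3/2})$ on every input. The output certifies the spectral embedding whenever the eigengap is positive and the budget suffices. For small constant $\varepsilon$, dimension at least $100n^4$ and $\|T\|$ allowed to exceed a constant multiple of $\lambda$, we prove a matching lower bound against all adaptive collective measurements, already for pure states. On a two-cluster family in sufficiently high dimension, where collective measurements need $\widetilde\Theta(n^{3/2})$ copies, every combination of Echo tests, SWAP tests and single-state measurements needs $\Omega(n^2)$. The saving comes from one commuting measurement that multiplies the entire kernel matrix by a vector.

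## 1 Introduction

Quantum-kernel clustering builds a graph whose edge weights are fidelities between data states, and then applies spectral clustering (von Luxburg, 2007). Its main quantum cost is estimating the $\Theta(n^2)$ weights.

Anonymous (2027) asked how much of this cost the clustering task requires. Their method, Q-Cert, reuses single-state measurements across many pairs and achieves near-linear cost on structured inputs. It replaces spectral clustering by the connected components of a threshold graph, and its savings depend on being given an informative measurement basis. The motivating question remains: what does spectral clustering itself cost, for arbitrary states and with no such basis?

There are two obstacles. First, spectral clusters can be held together entirely by fidelities of order $1/n$, so constant entrywise accuracy says nothing about them. Small fidelities are common for quantum kernels (Thanasilp et al., 2024). Second, one would like to compare all states with one shared batch of reference copies, but these comparisons do not commute.

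We resolve the second obstacle by also comparing each tested copy with all *previously tested* copies. The resulting observables are the Jucys–Murphy elements, which commute exactly. Subtracting two runs cancels the extra comparisons and leaves an unbiased estimate of a kernel matrix–vector product. The noise in this estimate is spread evenly enough that polylogarithmically many products recover the whole normalized kernel. This resolves the first obstacle.

The contributions are as follows.

**Certified spectral clustering for arbitrary inputs.** Theorem 1 learns the normalized kernel in operator norm using only forward state preparations. For pure states of average degree $\bar d$, with $\lambda=\Theta(\bar d)$ and fixed accuracy, it uses $\widetilde O(n\sqrt{n/\bar d})$ copies. Corollary 1 turns this into a certificate for the spectral embedding.

**The optimal copy complexity at fixed accuracy.** For pure states of unrestricted dimension with $\|T\|\le t$, where $C_0\lambda\le t\le n$, the complexity is $\widetilde\Theta(n(\sqrt n+t)/\lambda)$ (Theorem 2). The two terms come from two different hard families.

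**A separation from every choice of bases.** Theorem 3 gives a family of degree $\Theta(\lambda)$ on which recovering the cluster labels costs $\widetilde\Theta(n\sqrt{n/\lambda})$ copies. In sufficiently high dimension, the Q-Cert interface costs $\Omega(n^2/\lambda)$ on this family, however its bases are designed.

The closest general tool is dimension-free shadow tomography (Jeronimo et al., 2026; Grewal et al., 2026; Li, 2026). It estimates all fidelities to error $\zeta$ with $\widetilde O(n/\zeta^2)$ copies. That guarantee controls the normalized kernel only when $\zeta\lesssim\lambda/n$, at cost $\widetilde O(n^3/\lambda^2)$. Apers & de Wolf (2022) sparsify graphs with $\widetilde O(n^{3/2})$ queries, but need coherent access to the edge weights. Appendix C discusses further work and the origins of the tools used here.

## 2 Task and Measurement Access

### 2.1 Clustering Task

The input consists of $n\ge2$ unknown states $\rho_1,\dots,\rho_n$ on $\mathbb C^R$. Define
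$$F_{ij}=\operatorname{Tr}(\rho_i\rho_j),\qquad d_i=\sum_jF_{ij},\qquad D=\operatorname{diag}(d),\qquad T=\sum_i\rho_i .$$
For pure states, $F_{ij}$ is the squared fidelity, $d_i\ge1$, and $\|T\|$ is the largest eigenvalue of the Gram matrix. For $\lambda\ge1$, the target is
$$M=(D+\lambda I)^{-1/2}F(D+\lambda I)^{-1/2}.$$
Regularized spectral clustering applies $k$-means to the leading eigenvectors of $M$. A standard choice of $\lambda$ is the average degree $\bar d=\frac1n\sum_id_i$ (Qin & Rohe, 2013). We will use
$$d_i\le\|T\|,\qquad \|T\|^2\le\operatorname{Tr}T^2=n\bar d. \tag{1}$$

Our algorithm also estimates the degrees. If $\min_id_i\ge\lambda$, a diagonal rescaling therefore gives the unregularized matrix $D^{-1/2}FD^{-1/2}$ to error $O(\varepsilon)$.

### 2.2 Measurement Access and Certification

**Collective access.** A procedure repeatedly chooses a classical index $i$ and receives a fresh copy of $\rho_i$ at unit cost. It may store copies, measure them jointly, and adapt its later requests.

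**Pair and single-state access.** This is the Q-Cert interface with no restriction on the bases. Each operation is one of the following, and only its classical outcome is kept:

- an arbitrary measurement of one copy;
- an Echo test, which returns $\mathrm{Ber}(F_{ij})$;
- a SWAP test, which returns $\mathrm{Ber}((1+F_{ij})/2)$.

**Certification.** A certifier may abstain. On every input, it must accept an incorrect answer with probability at most $\delta$.

**Notation.** We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten or $\ell_p$ norm, and $x^2$ for the entrywise square of a vector. The notation $\widetilde O$ hides logarithms in $n$ and the error parameters, and never depends on $R$.

## 3 Online Acquisition by Kernel–Vector Products

### 3.1 A Reusable Collective Measurement

Let $S_{ab}$ swap registers $a$ and $b$. The Jucys–Murphy elements
$$X_a=\sum_{b<a}S_{ab}$$
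are commuting Hermitian operators. Their joint eigenvalues $(c_a)$ are the contents, column minus row, of the successive boxes of a standard Young tableau (Okounkov & Vershik, 1996). We call their joint measurement the *JM measurement*.

Fix a nonzero $z\in\mathbb R^n$, with positive and negative parts $z^\pm$, and an integer $k\ge1$. Put $\bar z=\|z\|_1/n$. Adjoin a known state $|\bot\rangle$ orthogonal to all inputs, and define
$$\omega_\pm=\frac{1}{\|z\|_1}\Big(\sum_jz_j^\pm\rho_j+\|z^\mp\|_1\,|\bot\rangle\langle\bot|\Big).$$
One copy of $\omega_\pm$ costs at most one request.

The routine $\mathrm{Product}(z,k)$ makes one run for each sign. It prepares $nk$ *reference* registers in state $\omega_\pm$, followed by $n$ blocks of *test* registers, where block $i$ holds $k$ copies of $\rho_i$. It performs the JM measurement, obtaining outcomes $c_a^\pm$, and returns
$$\widehat y_i=\frac{\bar z}{k^2}\sum_{a\in\text{block }i}(c_a^+-c_a^-).$$
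For $z=0$ it returns zero.

**Lemma 1 (Kernel–vector product).** *The routine uses at most $4nk$ copies and satisfies $\mathbb E\widehat y=Fz$. For any $t\ge\|T\|$,*
$$\operatorname{Cov}(\widehat y)\preceq13\operatorname{diag}_i\Big[\frac tk\big((Fz^2)_i+\bar z^2d_i\big)+\frac{n\bar z^2}{k^2}\Big].$$

The same measurement supplies the scale $t$, so no promise about the input is needed.

**Lemma 2 (Scale).** *With $O(n\log(2/\delta))$ copies one can compute $t$ such that, with probability at least $1-\delta$,*
$$\max\{\|T\|,\sqrt n\}\le t=O(\|T\|+\sqrt n).$$

### 3.2 Recovery from Noisy Products

A random starting vector has only a $1/\sqrt n$ fraction of its length along a given eigenvector. The errors in Lemma 1 are much larger than this, so they cannot be treated as adversarial. The next lemma uses their covariance structure instead.

Put $q=\max\{2,\lceil\log_2n\rceil\}$. Let $\mathcal C$ be the set of symmetric, entrywise nonnegative $n\times n$ matrices of operator norm at most one.

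**Lemma 3 (Noisy recovery).** *Let $K\in\mathcal C$, $\varepsilon\in(0,1)$ and $\nu=\varepsilon^2/(32q)$. Let $B$ be a fixed nonnegative matrix with row and column sums at most one. Suppose that each call to an oracle on $x$ returns a fresh random vector with mean $Kx$ and covariance at most $\nu\operatorname{diag}(Bx^2)$. Then $O(\varepsilon^{-2}q^2\log\frac n{\varepsilon\delta})$ calls and polynomial computation give $Y$ with $\|Y-K\|\le\varepsilon$, with probability at least $1-\delta$. The matrix $B$ need not be known.*

### 3.3 The Complete Procedure

**Algorithm 1** (inputs $\lambda,\varepsilon,\delta$)

1. Obtain $t$ from Lemma 2. Set $\nu=\varepsilon^2/(128q)$ and $k=\lceil39t/(\lambda\nu)\rceil$.
2. Let $\widehat d$ be the entrywise median of $O(\log(n/\delta))$ runs of $\mathrm{Product}(\mathbf1,k)$, with negative entries set to zero.
3. Set $s_i^2=(1-\varepsilon/4)/(\widehat d_i+\lambda)$ and $S=\operatorname{diag}(s)$.
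4. Apply Lemma 3 with accuracy $\varepsilon/2$ to the oracle $x\mapsto S\cdot\mathrm{Product}(Sx,k)$. Return its output $\widehat M$.

## 4 Certification and Measurement Complexity

### 4.1 Safe Certification

**Theorem 1 (Learning the normalized kernel).** *Let $\lambda\ge1$ and $\varepsilon,\delta\in(0,1)$. For any $n$ pure or mixed states, with probability at least $1-\delta$, Algorithm 1 returns estimates with*
$$\|\widehat M-M\|\le\varepsilon,\qquad|\widehat d_i-d_i|\le\varepsilon(d_i+\lambda)\quad\text{for all }i,$$
*and uses*
$$O\Big(\frac n{\varepsilon^4}\Big(1+\frac{\sqrt n+\|T\|}{\lambda}\Big)\log^4\frac n{\varepsilon\delta}\Big)$$
*copies. Its running time is polynomial in $n$, $\log R$, $1/\varepsilon$ and $\log(1/\delta)$.*

For pure states and $\lambda=\Theta(\bar d)$, inequality (1) reduces this bound to $\widetilde O(\varepsilon^{-4}n\sqrt{n/\bar d})$. Such a $\lambda$ can be found with $O(n\log(2/\delta))$ copies. Indeed, Lemma 1 with $z=\mathbf1$ shows that $\sum_i\widehat y_i$ estimates $n\bar d$ with relative variance at most $39/k$.

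Let $P$ project onto the leading $\kappa$ eigenvectors of $M$, where $1\le\kappa<n$. Let $g$ be the gap between the $\kappa$-th and $(\kappa+1)$-th largest eigenvalues.

**Corollary 1 (Certified embedding).** *For $\theta\in(0,1)$ there is a procedure that abstains or accepts a rank-$\kappa$ projector $\widehat P$. On every input, the probability that it accepts while $g=0$ or $\|\widehat P-P\|>\theta$ is at most $\delta$. If $g>0$, then with probability at least $1-\delta$ it accepts within*
$$\widetilde O\Big(\frac{n}{(\theta g)^4}\Big(1+\frac{\sqrt n+\|T\|}\lambda\Big)\Big)$$
*copies, provided its budget covers this amount.*

A $\kappa$-part partition with normalized indicator matrix $H$ has $k$-means cost $\kappa-\operatorname{Tr}(H^{\mathsf T}PH)$ in the spectral embedding. Acceptance therefore certifies the cost of every such partition to within $\kappa\theta$.

### 4.2 Optimality and Measurement-Access Separation

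**Theorem 2 (Lower bound for collective access).** *There are constants $\varepsilon_0,c,C_0,n_0>0$ with the following property. Let $n\ge n_0$, $\lambda\ge1$, $C_0\lambda\le t\le n$ and $R\ge100n^4$. Suppose a collective procedure uses at most $N$ copies and, for every tuple of pure states with $\|T\|\le t$, achieves $\|\widehat M-M\|\le\varepsilon_0$ with probability at least $9/10$. Then*
$$N\ge c\,\frac n\lambda\Big(t+\sqrt{\frac n{\log n}}\Big).$$

This matches Theorem 1 up to logarithms. The condition $t\ge C_0\lambda$ excludes little: since $\|M\|\le\|T\|/\lambda$, the zero matrix is a valid output when $t\le\varepsilon_0\lambda$.

The next result concerns the cluster labels themselves. Let $4\mid n$, put $a=\sqrt{\lambda/n}$, and consider
$$|\psi_i\rangle=U\big(\sqrt a\,|c_{\sigma_i}\rangle+\sqrt{1-a}\,|i\rangle\big). \tag{2}$$
Here $|c_0\rangle,|c_1\rangle,|1\rangle,\dots,|n\rangle$ are orthonormal, $U$ is an unknown unitary, and each label $\sigma_i\in\{0,1\}$ occurs at least $n/4$ times. All degrees are $\Theta(\lambda)$. *Label recovery* means returning $\sigma$, up to exchanging the two labels, with at most $n/10$ errors and with probability at least $9/10$.

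**Theorem 3 (Access separation).** *There is a constant $c>0$ such that, for $10\le\lambda\le cn$, label recovery on the family (2) has the following costs.*

1. *With collective access, $O(n\sqrt{n/\lambda}\,\log^4n)$ copies suffice and $\Omega(n\sqrt{n/\lambda})$ are necessary.*
2. *With pair and single-state access, $\Omega(n^2/\lambda)$ operations are necessary once $R$ is sufficiently large in terms of $n$.*

Appendix A proves the upper bounds of Section 3 and Section 4.1. Appendix B proves Theorems 2 and 3.

## 5 Conclusion

At fixed accuracy and for unrestricted dimension, the copy complexity of the normalized kernel is determined by $n$, $\lambda$ and $\|T\|$, up to logarithms. Joint measurements supply the reusable evidence that, in general, no menu of single-state bases can provide.

Two questions remain open. We do not claim that the factor $\varepsilon^{-4}$ is optimal. The lower bounds also do not cover general coherent use of the preparation circuits and their inverses.

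## A Certification and Online Complexity Proofs

### A.1 Proof of Lemma 1

**An operator inequality.** For real $y_j$,
$$\Big(\sum_jy_j\rho_j\Big)^2\preceq t\sum_jy_j^2\rho_j. \tag{3}$$
Indeed, for any vector $v$ and unit vector $w$, Cauchy–Schwarz gives
$$\Big|\sum_jy_j\langle w|\rho_j|v\rangle\Big|^2\le\langle w|T|w\rangle\sum_jy_j^2\langle v|\rho_j|v\rangle.$$
Maximizing over $w$ proves (3).

**A variance bound.** On a product state $\omega=\bigotimes_a\omega_a$, and for real $\alpha_a$,
$$\operatorname{Var}\Big(\sum_a\alpha_aX_a\Big)\le\sum_a\operatorname{Tr}(\omega_aH_a^2)+\sum_a(a-1)\alpha_a^2,\qquad H_a=\alpha_a\sum_{b<a}\omega_b+\sum_{b>a}\alpha_b\omega_b. \tag{4}$$
To see this, put $f=\operatorname{Tr}(\omega_a\omega_b)$ and write
$$S_{ab}=f+(\omega_b-f)_a+(\omega_a-f)_b+Q_{ab},$$
where the outer subscript names the register acted on. Each nonconstant term has zero partial expectation on every register in its support. Terms with different supports are therefore orthogonal for the inner product $\operatorname{Tr}(\omega A^\dagger B)$. In particular $\operatorname{Tr}(\omega Q_{ab}^2)\le\operatorname{Tr}(\omega S_{ab}^2)=1$. The terms supported on register $a$ alone sum to $H_a$ minus its mean. Adding the squared norms gives (4).

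**The mean.** For a register $a$ in block $i$, the references contribute $nk\operatorname{Tr}(\rho_i\omega_\pm)=k(Fz^\pm)_i/\bar z$ to $\mathbb Ec_a^\pm$. The earlier test registers contribute equally in both runs. Hence $\mathbb E\widehat y=Fz$.

**The covariance.** Fix $u\in\mathbb R^n$ and one of the two runs. Take $\alpha_a=\bar zu_i/k^2$ on block $i$, and $\alpha_a=0$ on the references. Since the $X_a$ commute, (4) bounds the variance of $\sum_a\alpha_ac_a$. Its last sum is at most $2n\bar z^2\|u\|^2/k^2$.

For a reference register, $H_a=(\bar z/k)\sum_iu_i\rho_i$. By (3), all references together contribute at most
$$\frac tk\sum_{i,j}u_i^2F_{ij}\,\bar z|z_j|\le\frac t{2k}\sum_iu_i^2\big((Fz^2)_i+\bar z^2d_i\big).$$

For a register in block $i$, we may drop the $|\bot\rangle$ term of $H_a$, because it annihilates the support of $\rho_i$. What remains is
$$\frac{u_i}k\sum_jz_j^\pm\rho_j+\frac{\bar zu_i}{k^2}\sum_jm_j\rho_j+\frac{\bar z}{k^2}\sum_jm_j'u_j\rho_j,$$
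where $m_j,m_j'\le k$ count the earlier and later test copies of $\rho_j$. The triangle inequality and (3) give
$$\operatorname{Tr}(\rho_iH_a^2)\le\frac{3t}{k^2}\big(u_i^2(Fz^2)_i+\bar z^2u_i^2d_i+\bar z^2(Fu^2)_i\big).$$
Since $\sum_i(Fu^2)_i=\sum_iu_i^2d_i$, all test registers together contribute at most
$$\frac{3t}k\sum_iu_i^2\big((Fz^2)_i+2\bar z^2d_i\big).$$
Adding these bounds over the two independent runs proves the lemma. ∎

### A.2 Proof of Lemma 2

Apply the JM measurement to $n$ copies of $T/n$, each prepared by requesting a uniformly random index. The first row of the resulting diagram has length $L=1+\max_ac_a$.

Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $T/n$. Then $L$ is distributed as the length of the longest weakly increasing subsequence of $n$ independent letters drawn from $p$ (see O'Donnell & Wright, 2016). In particular $L$ dominates $\mathrm{Bin}(n,p_1)$. By Chebyshev's inequality, $L\ge\|T\|-2\sqrt n$ with probability at least $15/16$.

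For the upper tail, $\Pr(L\ge m)\le\binom nmh_m(p)$, where $h_m$ is the complete symmetric polynomial. With $x=\min\{m/2,1/(2p_1)\}$,
$$h_m(p)\le x^{-m}\prod_i(1-p_ix)^{-1}\le x^{-m}e^{2x}\le(e/x)^m.$$
Therefore
$$\Pr(L\ge m)\le\big(2e^2\max\{n/m^2,\ \|T\|/m\}\big)^m.$$
This is at most $2^{-m}$ for $m=\lceil4e^2(\|T\|+\sqrt n)\rceil$. Take $t$ to be $2\sqrt n$ plus the median of $O(\log(2/\delta))$ independent values of $L$. ∎

### A.3 Proof of Lemma 3

Put $p=2q$, so that $n^{1/q}\le2$. Start from $Y=0$ and run one stage for each $\eta=1,\frac12,\frac14,\dots$ with $\eta>\varepsilon$. A stage starts from $Y_0\in\mathcal C$ with $\|K-Y_0\|\le\eta$, and will end with error at most $\eta/2$. Its iterates $Y$ stay in the convex set
$$\mathcal D=\{Z\in\mathcal C:\|Z-Y_0\|\le\eta\},$$
which contains $K$. Write $A=K-Y$ and $a=\|A\|_p$.

**Estimating the gradient.** Draw a standard Gaussian vector $g$ and run the chain
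$$y_0=g,\qquad y_{m+1}=\mathrm{Oracle}(y_m)-Yy_m.$$
Run a second chain $y'$ from the same $g$, with independent oracle calls. Then
$$\mathbb E\big[y_q\,(y'_{q-1})^{\mathsf T}\big]=A^{p-1}.$$

Define the positive linear map
$$\Phi(\Sigma)=A\Sigma A+\nu\operatorname{diag}\big(B\,(\Sigma_{jj})_j\big).$$
By induction, $\mathbb E[y_my_m^{\mathsf T}\mid g]\preceq\Phi^m(gg^{\mathsf T})$. Each diagonal entry on the right is a nonnegative quadratic form in $g$. Two such forms satisfy $\mathbb EQ_1Q_2\le3\,\mathbb EQ_1\,\mathbb EQ_2$. Hence entry $(i,j)$ of the estimator has variance at most $3\alpha_i\beta_j$, where
$$\alpha_i=\Phi^q(I)_{ii},\qquad\beta_j=\Phi^{q-1}(I)_{jj}.$$

Suppose $a\ge\eta/4$, so that $2\nu\le a^2/q$. For $0\le m<q$ and $\Sigma\succeq0$,
$$\|\Phi(\Sigma)\|_{q/(m+1)}\le(a^2+2\nu)\|\Sigma\|_{q/m}\le a^2(1+1/q)\|\Sigma\|_{q/m}, \tag{5}$$
where $q/0=\infty$. The term $A\Sigma A$ is bounded by Hölder's inequality. For the diagonal term, changing the exponent costs a factor $n^{1/q}\le2$, the matrix $B$ contracts every $\ell_r$ norm, and taking the diagonal contracts every Schatten norm.

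Iterating (5) from $\|I\|_\infty=1$ gives
$$\sum_i\alpha_i\le ea^{2q},\qquad\sum_j\beta_j\le2ea^{2q-2}.$$

Put $\gamma=\eta/128$. Take an entrywise median of means over $O(\gamma^{-2}\log\frac n{\varepsilon\delta})$ independent repetitions. This gives $G$ with
$$|G_{ij}-(A^{p-1})_{ij}|\le\gamma\sqrt{3\alpha_i\beta_j}\quad\text{for all }i,j.$$
By a union bound, this holds at every step of every stage with probability at least $1-\delta$. Every $Z\in\mathcal C$ is nonnegative and has norm at most one, so
$$|\langle G-A^{p-1},Z\rangle|\le\gamma\sqrt3\sum_{i,j}\sqrt{\alpha_i}\,Z_{ij}\sqrt{\beta_j}\le7\gamma a^{p-1}. \tag{6}$$

**Updating the iterate.** Choose $Z\in\mathcal D$ maximizing $\langle G,Z\rangle$ to additive accuracy $(\eta/4)^p/16$. This is a semidefinite program of polynomial size. Replace $Y$ by $Y+h(Z-Y)$, where $h=1/(288p)$. The residual becomes $A+hH$, where $H=Y-Z$ satisfies $\|H\|_p\le3\eta$.

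If $a\ge\eta/4$, then (6) and $K\in\mathcal D$ give
$$\langle A^{p-1},K-Z\rangle\le14\gamma a^{p-1}+(\eta/4)^p/16\le a^p/2.$$
Since $H=-A+(K-Z)$, it follows that $\langle A^{p-1},H\rangle\le-a^p/2$.

By Hölder's inequality, the second derivative of $\operatorname{Tr}A^p$ in direction $H$ is at most $p(p-1)\|A\|_p^{p-2}\|H\|_p^2$. So the second derivative of $\|A\|_p^2=(\operatorname{Tr}A^p)^{2/p}$ is at most $2(p-1)\|H\|_p^2$. Taylor's theorem yields
$$\|A+hH\|_p^2\le a^2+2ha^{2-p}\langle A^{p-1},H\rangle+9ph^2\eta^2\le(1-h/2)\,a^2.$$
If instead $a<\eta/4$, then any step gives $\|A+hH\|_p\le a+3h\eta\le\eta/2$.

Thus $a$ decreases geometrically until it is at most $\eta/2$, and then stays at most $\eta/2$. Initially $a^2\le2\eta^2$, so $O(p)$ steps suffice. Each step uses $O(q\eta^{-2}\log\frac n{\varepsilon\delta})$ calls. Summing over the stages proves the lemma. ∎

### A.4 Proof of Theorem 1

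Allocate failure probability $\delta/4$ to each of scale estimation, degree estimation, recovery and circuit implementation. Assume Lemma 2 succeeds. Put
$$w_i=d_i+\lambda,\qquad\xi=\frac t{k\lambda}\le\frac\nu{39}.$$
Since $t\ge\sqrt n$, we have $n/k^2\le\xi^2\lambda^2$.

**Degrees.** For $z=\mathbf1$, Lemma 1 gives $\operatorname{Var}(\widehat y_i)\le39\xi w_i^2\le\nu w_i^2$. Chebyshev's inequality and the median give $|\widehat d_i-d_i|\le\varepsilon w_i/4$ for all $i$. On this event,
$$1-\varepsilon/4\le s_i\sqrt{w_i}\le1.$$
Since $0\preceq F\preceq D$, we have $\|M\|\le1$. Hence $K=SFS$ belongs to $\mathcal C$ and $\|K-M\|\le\varepsilon/2$.

**The oracle.** The oracle in step 4 has mean $Kx$. The symmetric nonnegative matrix $B_0=\lambda S^2FS^2$ has row sums at most $s_i^2d_i\le1$. For $z=Sx$ we have
$$s_i^2(Fz^2)_i=\frac{(B_0x^2)_i}\lambda,\qquad\bar z^2\le\frac{\|x\|^2}{n\lambda}.$$
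Lemma 1 therefore bounds the oracle's covariance by
$$13\operatorname{diag}_i\Big[\xi(B_0x^2)_i+(\xi+\xi^2)\frac{\|x\|^2}n\Big]\preceq\nu\operatorname{diag}(Bx^2),\qquad B=\frac13\Big(B_0+\frac2n\mathbf1\mathbf1^{\mathsf T}\Big).$$
Lemma 3 now gives $\|\widehat M-K\|\le\varepsilon/2$, and so $\|\widehat M-M\|\le\varepsilon$.

**Cost.** There are $O(\varepsilon^{-2}q^2\log\frac n{\varepsilon\delta})$ calls. Each uses at most $4nk=O(nq\varepsilon^{-2}(1+t/\lambda))$ copies.

Each $X_a$ is a sum of polynomially many swaps and has integer eigenvalues. Hamiltonian simulation (Berry et al., 2015) and phase estimation measure it to error $\zeta$ with a gate count polynomial in $nk$, $\log R$ and $\log(1/\zeta)$. Measuring the commuting $X_a$ one after another, with sufficiently small $\zeta$, implements all JM measurements within the allocated error. ∎

### A.5 Proof of Corollary 1

In round $j=1,2,\dots$, apply Theorem 1 with accuracy $\varepsilon=2^{-j}$ and failure probability $\delta2^{-j}$. Accept the leading projector of $\widehat M$ if its eigengap satisfies $\widehat g\ge3\varepsilon/\theta$. Abstain if the budget runs out.

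With probability at least $1-\delta$, every round succeeds. In that case acceptance implies $g\ge\widehat g-2\varepsilon>0$, and the $\sin\Theta$ theorem (Davis & Kahan, 1970) gives
$$\|\widehat P-P\|\le\frac{\varepsilon}{\widehat g-\varepsilon}\le\theta.$$
Acceptance occurs at the latest when $\varepsilon\le\theta g/5$. The round costs grow geometrically, so the last round dominates. ∎

## B State Families and Complexity Separations

### B.1 Recovering Independent Bits

**Lemma 4.** *Let $\sigma\in\{0,1\}^{n'}$ be uniform. Suppose that, for each $i$ and each value of the other bits, a procedure touching index $i$ at most $k_0$ times distinguishes the two values of $\sigma_i$ with total variation at most $1/10$. Consider a procedure that performs at most $N$ operations, each touching at most two indices. If it errs on at most $n'/3$ bits in expectation, then $N\ge n'k_0/20$.*

*Proof.* Let $N_i$ count the operations that touch $i$. Stopping just before $N_i$ exceeds $k_0$ shows that bit $i$ is wrong with probability at least $0.45-\Pr(N_i>k_0)$. Summing over $i$ gives $n'/3\ge0.45n'-2N/k_0$. ∎

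### B.2 The First Term of Theorem 2

Take $C_0\ge1600$ and put
$$m=\lceil\lambda\rceil,\qquad h=m\lfloor t/(4m)\rfloor,\qquad a=m/h\le16\lambda/t\le1/100.$$
Form $\lfloor n/(2h)\rfloor$ blocks. Block $\beta$ contains $h$ copies of a state $|\beta\rangle$, together with $h$ *light* states divided into groups of size $m$. A light state in group $g$ is
$$|\psi_i\rangle=\sqrt{1-\sigma_ia}\,|g\rangle+\sqrt{\sigma_ia}\,|\beta\rangle,\qquad\sigma_i\in\{0,1\}.$$
All vectors $|g\rangle$ and $|\beta\rangle$ are orthonormal, and leftover states are orthogonal to everything else. There are $n'\ge n/4$ light states.

Since $|\psi_i\rangle\langle\psi_i|\preceq2|g\rangle\langle g|+2a|\beta\rangle\langle\beta|$, we have $\|T\|\le h+2m\le t$.

The degree of a light state has three parts. Its own group contributes between $m(1-a)$ and $m$. The copies of $|\beta\rangle$ contribute $\sigma_im$. The other groups contribute at most $ha^2=ma$. Hence
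$$|d_i-m(1+\sigma_i)|\le ma.$$

Suppose $\sigma$ and $\sigma'$ differ in at least $n'/4$ places. After possibly exchanging them, some group contains a set $I$ of size at least $m/8$ on which $\sigma=0$ and $\sigma'=1$. Within either instance, the states in $I$ are identical. Testing against the normalized indicator of $I$ gives
$$\|M(\sigma)-M(\sigma')\|\ge\frac m8\Big(\frac1{m(1+a)+\lambda}-\frac1{m(2-a)+\lambda}\Big)\ge\frac{1-2a}{8(2+a)(3-a)}>\frac1{50}.$$

For $\varepsilon_0\le1/100$, an accurate $\widehat M$ therefore determines $\sigma$ with fewer than $n'/4$ errors. The expected number of errors is then below $n'/3$.

The two alternatives for $\psi_i$ have fidelity $1-a$, so their $k_0$-th tensor powers have trace distance at most $\sqrt{k_0a}$. Lemma 4 with $k_0=\lfloor1/(100a)\rfloor$ gives $N=\Omega(nt/\lambda)$. ∎

### B.3 The Second Term of Theorem 2

Let $V:\mathbb C^r\to\mathbb C^R$ be a Haar-random isometry, and let $u_1,\dots,u_n$ be independent uniform unit vectors in $\mathbb C^r$. For $\mathcal A\subseteq[n]$, set $|\psi_j\rangle=Vu_j$ if $j\in\mathcal A$. Draw all other states independently and uniformly from $\mathbb C^R$. Let $P_{\mathcal A}$ be the resulting output distribution of a collective procedure that makes $N$ requests.

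**Lemma 5 (Hidden subspace).** *If $2\le r\le R$ and $N<R$, then*
$$\mathrm{KL}(P_{\mathcal A}\|P_\varnothing)=O\Big(\Big(\frac{N^2}{r^2}+\frac Nr\Big)\log n\Big).$$

*Proof.* We write $\psi_j$ for the projector $|\psi_j\rangle\langle\psi_j|$. The proof bounds the growth of a log-likelihood operator one request at a time.

**Step 1: adaptive requests.** Fix a sequence $s\in[n]^\tau$. Let $W_{s,j}\succeq0$ be the effect, on the first $\tau$ registers, of the event that the first $\tau+1$ requests are $sj$. Put $Q_\varnothing=1$ and $Q_{sj}=W_{s,j}\otimes I$. Then $\sum_jW_{s,j}=Q_s$. For $|s|=N$, the effects $E_{s,o}$ of the final outputs $o$ sum to $Q_s$.

For a family of operators $\Gamma_s$, define $[\Gamma]_\tau=\sum_{|s|=\tau}\operatorname{Tr}(Q_s\Gamma_s)$. Then
$$[\Gamma]_{\tau+1}=\sum_{|s|=\tau}\sum_j\operatorname{Tr}\big(W_{s,j}\operatorname{Tr}_{\tau+1}\Gamma_{sj}\big). \tag{7}$$

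**Step 2: the likelihood ratio.** Put $\Psi_s=\bigotimes_b\psi_{s_b}$. Let $\rho_s$ and $\rho_s^0$ be its averages under $\mathcal A$ and $\varnothing$, respectively. Let $J=\{b:s_b\in\mathcal A\}$. For $b\in J$, let $X_b$ be the sum of the swaps of $b$ with earlier registers in $J$, and let $k_b$ count the earlier requests for $s_b$. We claim that
$$\rho_s=L_s\rho_s^0,\qquad L_s=\prod_{b\in J}\ell_b,\qquad\ell_b=\frac{(r+X_b)(R+k_b)}{(R+X_b)(r+k_b)}. \tag{8}$$

The average of $k$ copies of a uniform state in dimension $r$ is the symmetric projector multiplied by $k!/[r(r+1)\cdots(r+k-1)]$. Comparing dimensions $r$ and $R$ accounts for the factors involving $k_b$.

The remaining factor is $\mathbb E(VV^\dagger)^{\otimes|J|}$. By Schur–Weyl duality, on the component with diagram $\mu$ it is the scalar $s_\mu(1^r)/s_\mu(1^R)$, where $s_\mu$ is the Schur polynomial. The hook-content formula writes this scalar as $\prod(r+c)/(R+c)$, over the contents $c$ of $\mu$. These contents are the eigenvalues of the $X_b$, which proves (8).

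It follows that $L_s\succeq0$ and that $L_s$ commutes with $\rho_s^0$. Wherever $L_s\ne0$, the diagram has at most $r$ rows and every $\ell_b$ is positive.

Define $\phi(x)=\log x$ for $x>0$ and $\phi(x)=x-1$ otherwise. Put $G_s=\sum_{b\in J}\phi(\ell_b)$, so that $L_sG_s=L_s\log L_s$. Split each probability $\operatorname{Tr}(E_{s,o}\rho_s)$ over the eigenspaces of $L_s$. The log-sum inequality and data processing give
$$\mathrm{KL}(P_{\mathcal A}\|P_\varnothing)\le[\rho G]_N. \tag{9}$$

**Step 3: a positivity principle.** Let $\Omega,B\succeq0$ be random operators on registers $J\cup J'$. Suppose their joint law is invariant under conjugating all registers by a common unitary, and that $B$ commutes with the permutations of $J$. Then
$$\operatorname{Tr}_{J'}\mathbb E[\Omega B]=\operatorname{Tr}_{J'}\mathbb E[B^{1/2}\Omega B^{1/2}]\succeq0. \tag{10}$$
Indeed, both sides are unitarily invariant, so they lie in the span of the permutations of $J$. They also have the same trace against each such permutation, so they are equal.

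We apply (10) to the registers whose indices lie in $\mathcal A$. The other registers form an independent positive tensor factor.

**Step 4: one request.** Append a request $j$ to $s$. If $j\notin\mathcal A$, then $\operatorname{Tr}_{\tau+1}(\rho_{sj}G_{sj})=\rho_sG_s$.

If $j\in\mathcal A$, there is an additional term $\operatorname{Tr}_{\tau+1}(\rho_{sj}\phi(\ell))$. Here $\ell$, $X$ and $k$ refer to the new register. We have
$$\phi(\ell)\preceq\ell-1=\frac{(R-r)(X-k)}{(R+X)(r+k)}\preceq\chi\,(X-k),\qquad\chi=\frac{R-r}{(R+k)(r+k)}\in[0,1/r].$$
The operator $X$ commutes with the permutations of the earlier registers $J$. By (10), the additional term is at most
$$\chi\operatorname{Tr}_{\tau+1}\big(\rho_{sj}(X-k)\big)=\chi\,\mathbb E[\Psi_s\,n_{s,j}],\qquad n_{s,j}=\sum_{b\in J}(\psi_j)_b-k. \tag{11}$$

**Step 5: an exponential moment.** Condition on $u=(u_1,\dots,u_n)$. Put
$$f=\max_{i\ne j}|\langle u_i,u_j\rangle|^2,\qquad v=2Nf+\log n.$$
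For $j\in\mathcal A$, define $\Theta_{s,j}=\mathbb E[\Psi_se^{n_{s,j}}\mid u]$. By (10) we have $\Theta_{s,j}\succeq0$. By (10) and the inequality $x\le v+e^{x-v}$, we also have
$$\mathbb E[\Psi_sn_{s,j}\mid u]\preceq v\,\mathbb E[\Psi_s\mid u]+e^{-v}\Theta_{s,j}. \tag{12}$$

The partial trace of $\Theta_{si,j}$ over its last register is a scalar multiple of $\Theta_{s,j}$. The scalar is $1$ if $i=j$ or $i\notin\mathcal A$. Otherwise it is $1+(e-1)|\langle u_i,u_j\rangle|^2\le e^{2f}$. Thus (7) gives $[\Theta_{\cdot,j}]_\tau\le e^{2Nf}$ for all $\tau\le N$.

Now combine (7), (11) and (12), using $W_{s,j}\preceq Q_s$ for the exponential term:
$$[\rho G]_{\tau+1}-[\rho G]_\tau\le\frac1r\,\mathbb E_u\big(v+ne^{2Nf-v}\big)=\frac{2N\,\mathbb Ef+\log n+1}r.$$
Finally, $\Pr(|\langle u_i,u_j\rangle|^2>x)=(1-x)^{r-1}$, so $\mathbb Ef\le(2\log n+1)/(r-1)$. Summing over $\tau$ and using (9) proves the lemma. ∎

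**Completion of Theorem 2.** We may assume $N\le n^2$. We may also assume $\lambda\le\sqrt n$, since otherwise the first term dominates. Take $r=\lfloor n/(16\lambda)\rfloor$.

With probability at least $0.98$, both of the following hold, and we then call the instance *good*:

- $\|\sum_ju_ju_j^\dagger\|\le C_1n/r$ for an absolute constant $C_1$ (Vershynin, 2018, Theorem 4.6.1).
- Every off-diagonal $F_{ij}$ with an endpoint outside $\mathcal A$ is at most $n^{-2}$. This follows from Markov's inequality and $R\ge100n^4$.

A good instance has $\|T\|\le C_1n/r+2$, and hence $\|T\|+\lambda\le C_2n/r$ with $C_2=C_1+1$. It therefore satisfies $\|T\|\le t$ once $C_0\ge32C_2$.

The Gilbert–Varshamov bound gives a code of at least $e^{n/8}$ subsets of $[n]$ whose pairwise symmetric differences have size at least $n/4$. For two codewords, suitably ordered, the set $I=\mathcal A\setminus\mathcal A'$ has size at least $n/8$.

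Under $\mathcal A$, the states in $I$ lie in an $r$-dimensional space, so
$$\sum_{i\ne j\in I}F_{ij}\ge\frac{|I|^2}r-|I|\ge\frac{|I|n}{16r}.$$
By (1), a good instance for $\mathcal A$ then has $\sum_{i\ne j\in I}M_{ij}\ge|I|/(16C_2)$. In a good instance for $\mathcal A'$, the same sum is at most $1$. The difference of the two sums is at most $2|I|\,\|M-M'\|$. For large $n$, this gives $\|M-M'\|\ge1/(64C_2)$.

If $\varepsilon_0<1/(128C_2)$, the procedure thus identifies a uniformly random codeword with probability at least $0.88$. By Fano's inequality, the mutual information between the codeword and the output is $\Omega(n)$. This information is at most $\max_{\mathcal A}\mathrm{KL}(P_{\mathcal A}\|P_\varnothing)$. Lemma 5 now forces
$$N=\Omega\big(r\sqrt{n/\log n}\big)=\Omega\Big(\frac{n^{3/2}}{\lambda\sqrt{\log n}}\Big).$$
Together with Appendix B.2, this proves Theorem 2. ∎

### B.4 Proof of Theorem 3

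**Upper bound.** In the family (2), distinct states have fidelity $a^2=\lambda/n$ within a class and fidelity zero across classes. Also $\|T\|\le\sqrt{n\lambda}+1$. The matrix $M$ has two eigenvalues that are at least $1/5$, and all others are at most $1/\lambda\le1/10$. Its leading rank-two projector $P$ has entries at least $1/n$ within classes and zero across classes.

Apply Theorem 1 with $\delta=1/20$ and small constant accuracy. This gives $\|\widehat P-P\|\le\theta=1/100$ at the stated cost. Then $\|\widehat P-P\|_2^2\le4\theta^2$, so thresholding $\widehat P$ at $1/(2n)$ misclassifies at most $16\theta^2n^2$ entries. A uniformly random row therefore gives more than $n/10$ wrong labels with probability at most $160\theta^2<1/20$.

**Reduction to Lemma 4.** Fix and reveal the first $n/2$ labels, with $n/4$ of each kind. Draw the other $n'=n/2$ labels uniformly. The revealed labels determine how to orient any successful output. Label recovery then gives at most $0.3n'$ expected errors on the unknown half.

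**Collective lower bound.** Reveal $U$ as well. The two alternatives for $\psi_i$ have fidelity $(1-a)^2$, so $k_0$ copies have trace distance at most $\sqrt{2k_0a}$. Lemma 4 with $k_0=\lfloor1/(200a)\rfloor$ gives $N=\Omega(n\sqrt{n/\lambda})$.

**Pair and single-state lower bound.** Draw $U$ from the Haar measure, and assume the procedure makes at most $n^2$ operations. Refine each single-state measurement to rank-one effects $\mu_vR|v\rangle\langle v|$, where the $v$ are unit vectors and $\sum_v\mu_v=1$.

Fix the labels and a transcript containing $m$ single-state outcomes $v_1,\dots,v_m$, obtained on states $U\varphi_1,\dots,U\varphi_m$. Pair-test probabilities do not depend on $U$. Compare with the experiment in which all single-state measurements act on $I/R$. The ratio of the two probabilities of this transcript is
$$\mathbb E_U\prod_{b=1}^mR\,|\langle v_b|U|\varphi_b\rangle|^2=\operatorname{per}(\Gamma)+O_m(1/R),\qquad\Gamma_{bb'}=\langle v_b|v_{b'}\rangle\langle\varphi_{b'}|\varphi_b\rangle.$$
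This is the Weingarten formula together with $R^m\mathrm{Wg}(\pi,R)=\mathbf1_{\pi=\mathrm{id}}+O_m(1/R)$ (Collins & Śniady, 2006). The error term is uniform over unit vectors.

The matrix $\Gamma$ is positive semidefinite with unit diagonal, so $\operatorname{per}(\Gamma)\ge1$ (Marcus, 1963). For sufficiently large $R$, all single-state outcomes can therefore be simulated without the input, at total variation cost at most $1/100$. A SWAP test can be simulated by an Echo test and a fair coin. We obtain an Echo-only procedure with at most $0.31n'$ expected errors.

Changing $\sigma_i$ affects only the tests between $i$ and another index. Under either label, each such test returns $1$ with probability at most $a^2$. By coupling, $k_0$ such tests give total variation at most $k_0a^2$. Lemma 4 with $k_0=\lfloor n/(10\lambda)\rfloor$ gives $N=\Omega(n^2/\lambda)$. ∎

## C Related Work

**Clustering quantum data.** The certification viewpoint and the idea of reusing evidence across many pairs come from Anonymous (2027). The family (2) adapts their common and private coordinates. Kerenidis & Landman (2021) study the running time of spectral clustering under quantum access to classical data. Sentís et al. (2019) optimally cluster systems prepared in one of two unknown pure states. Here all $n$ states may differ, and the guarantees are worst-case.

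**Collective overlap estimation.** Averaged swaps and their variances appear in Bădescu et al. (2019), and (4) is a Hoeffding decomposition for product states. Chen et al. (2025) use a different commuting family to estimate several nonlinear functionals of one state. Lemma 1 obtains all $n$ coordinates of a kernel–vector product together, with a bound on their joint covariance. The permanent argument in Appendix B.4 follows the approach to single-copy lower bounds of Chen et al. (2021) and Anshu et al. (2022).

**Recovery from products.** Jambulapati et al. (2023) recover Laplacians and related matrices from polylogarithmically many exact products, and that idea underlies Section 3.2. Hardt & Price (2014) analyze power iteration under noise. The update in Lemma 3 is the Frank–Wolfe step (Frank & Wolfe, 1956). The additional ingredient needed here is inequality (5), which lets recovery tolerate the coordinate-dependent noise of the JM measurement.
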